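# A direct proof of the second-order derivative formula for generalized perturbation maps

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of Anh's formula for the second-order contingent derivative of the map $G(x,z)=\{y\in D\mid z\in F(x,y)+K(y)\}$. We assume that the set-valued maps $F$ and $K$ take values in a finite-dimensional space, that $F$ is second-order semi-differentiable, and that Anh's qualification condition on TP-derivatives holds. If $K$ is second-order proto-differentiable, the same argument shows that $G$ is too. The proof passes to the limit in one exact identity between difference quotients, and the sum rule formerly used as a lemma becomes a special case. The original statement places the dimension assumption on the space of $y$; we show by an example that it must be placed on the space of $z$.

**Key words:** generalized perturbation map, second-order contingent derivative, difference quotient, proto-differentiability, semi-differentiability

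## INTRODUCTION

In [1, Theorem 3.2], Anh computed the second-order contingent derivative of a generalized perturbation map with set-valued data and gave conditions for its proto-differentiability. That theorem corrects a result of Li and Liao [2] and extends a first-order result of Lee and Huy [3]. (Our account of these two papers follows [1].) Its proof has four stages: a lower estimate for the derivative of a sum, an upper estimate, an exact sum rule with proto-differentiability of the sum, and a transfer to the perturbation map. For the first and last stages, [1] refers to proofs in [2].

In this paper, we prove the theorem directly. The difference quotients of $G$ solve a generalized equation of the same form as $G$, with no remainder term. Taking limits in this equation, once in each direction, gives the formula and the proto-differentiability together. No sum rule or transfer step is needed, nor are the two-parameter descriptions of derivatives in [1, Remarks 2.1–2.3]. Nothing is required of the set $D$ or of the dimension of the space containing it. The space containing the values of $F$ and $K$ must be finite dimensional, which corrects the statement printed in [1].

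The simplification lies in the route, and the individual devices are known. The study of solution maps through graphical limits of difference quotients goes back to Rockafellar [4] and to Levy and Rockafellar [5]. Semi-differentiability plays the same role here as in [1, 2]. Our compactness step is the normalization argument of [1, Proposition 3.3], written with the cosmic compactification of Rockafellar and Wets [6, Chapter 3] so that one subsequence suffices.

Section 2 fixes the definitions. Section 3 contains the proof, the sum rules of [1], and the counterexample.

## PRELIMINARIES

All spaces are real normed spaces. Conditions on sequences are required for all large $n$. Let $H:E\to2^W$ be a set-valued map, and fix a point $(\bar\xi,\bar\eta)$ of its graph $\operatorname{gr}H$ and a direction $(\xi',\eta')\in E\times W$. We omit these data from the notation. For $t>0$, the second-order difference quotient of $H$ is

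$$H_t(\xi):=\frac{H\big(\bar\xi+t\xi'+\tfrac{t^2}{2}\xi\big)-\bar\eta-t\eta'}{t^2/2}.$$

**Definition 2.1** (see [1]). The second-order contingent, adjacent and lower Dini derivatives of $H$ are, respectively,

$$\begin{aligned}
D^2H(\xi)&:=\{\eta\mid \exists t_n\to0^+,\ \exists(\xi_n,\eta_n)\to(\xi,\eta):\ \eta_n\in H_{t_n}(\xi_n)\},\\
D^{b(2)}H(\xi)&:=\{\eta\mid \forall t_n\to0^+,\ \exists(\xi_n,\eta_n)\to(\xi,\eta):\ \eta_n\in H_{t_n}(\xi_n)\},\\
D^2_lH(\xi)&:=\{\eta\mid \forall t_n\to0^+,\ \forall\xi_n\to\xi,\ \exists\eta_n\to\eta:\ \eta_n\in H_{t_n}(\xi_n)\}.
\end{aligned}$$

Clearly $D^2_lH(\xi)\subseteq D^{b(2)}H(\xi)\subseteq D^2H(\xi)$. The map $H$ is *second-order proto-differentiable* if $D^2H=D^{b(2)}H$, and *second-order semi-differentiable* if $D^2H=D^2_lH$.

For $D\subseteq Y$, $y\in D$ and $r\in Y$, we also put

$$T^2(D,y,r):=\{v\mid\exists t_n\to0^+,\ \exists v_n\to v:\ y+t_nr+\tfrac{t_n^2}{2}v_n\in D\}.$$

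**Definition 2.2** ([1, Definition 3.1], after Shi [7]). The asymptotic second-order TP-derivative $D^2_{TP}H(\xi)$ consists of all $\eta$ for which there are $t_n,h_n>0$ and $(\xi_n,\eta_n)\to(\xi,\eta)$ with

$$t_n\xi'+\tfrac{t_nh_n}{2}\xi_n\to0,\qquad \bar\eta+t_n\eta'+\tfrac{t_nh_n}{2}\eta_n\in H\big(\bar\xi+t_n\xi'+\tfrac{t_nh_n}{2}\xi_n\big).$$

**Remark 2.1.** Let $\eta_n\in H_{t_n}(\xi_n)$, where $t_n\to0^+$ and $(\xi_n)$ converges. If $\varepsilon_n\to0^+$ and $\varepsilon_n\eta_n\to c$, then $c\in D^2_{TP}H(0)$. Indeed, Definition 2.2 is satisfied by $h_n:=t_n/\varepsilon_n$ and the pairs $(\varepsilon_n\xi_n,\varepsilon_n\eta_n)\to(0,c)$.

## MAIN RESULTS

We first recall the setting of [1]. Let $D\subseteq Y$, $F:X\times Y\to2^Z$ and $K:D\to2^Z$. Put $K:=\emptyset$ outside $D$, so that the generalized perturbation map is

$$G(x,z):=\{y\in Y\mid z\in F(x,y)+K(y)\}.$$

Fix $x,y,z,\bar z$ with $\bar z\in K(y)$ and $z-\bar z\in F(x,y)$, and fix $w\in X$, $r\in Y$ and $q,\bar q\in Z$. All quotients and derivatives refer to the following data.

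| Map | Point of the graph | Direction |
|---|---|---|
| $F$ | $((x,y),\,z-\bar z)$ | $((w,r),\,q-\bar q)$ |
| $K$ | $(y,\,\bar z)$ | $(r,\,\bar q)$ |
| $G$ | $((x,z),\,y)$ | $((w,q),\,r)$ |

**Remark 3.1.** As printed, [1, Theorem 3.2] assumes that $Y$ is finite dimensional and allows any $Z$. However, [1, Proposition 3.3], on which it rests, needs the space of values to be finite dimensional, and here that space is $Z$. Example 3.1 shows that the printed statement fails for every infinite-dimensional $Z$. For finite-dimensional $Z$, the theorem below contains it, and drops the assumptions that $\dim Y<\infty$, that $D$ is closed and convex, and that $r\in D-y$. We read the misprints $\bar z-z$ and $\{\emptyset\}$ in that statement as $z-\bar z$ and $\{0\}$.

**Theorem 3.1.** *Let $Z$ be finite dimensional, let $F$ be second-order semi-differentiable, and assume that*

$$D^2_{TP}F(0,0)\cap\big(-D^2_{TP}K(0)\big)=\{0\}.\tag{1}$$

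*Then, for all $(u,p)\in X\times Z$,*

$$D^2G(u,p)=\{v\in T^2(D,y,r)\mid p\in D^2F(u,v)+D^2K(v)\}.\tag{2}$$

*If $K$ is also second-order proto-differentiable, then so is $G$.*

**Proof.** The restriction $v\in T^2(D,y,r)$ can be ignored, because it follows from $D^2K(v)\ne\emptyset$. The relation $v\in G_t(u,p)$ means that

$$z+tq+\tfrac{t^2}{2}p\in F\big(x+tw+\tfrac{t^2}{2}u,\ y+tr+\tfrac{t^2}{2}v\big)+K\big(y+tr+\tfrac{t^2}{2}v\big).$$

Subtracting $z+tq$ and dividing by $t^2/2$, we obtain

$$v\in G_t(u,p)\iff p\in F_t(u,v)+K_t(v).\tag{3}$$

*Inclusion $\subseteq$.* Let $v\in D^2G(u,p)$. By (3), there are $t_n\to0^+$ and $(u_n,v_n,p_n)\to(u,v,p)$ with

$$p_n=a_n+b_n,\qquad a_n\in F_{t_n}(u_n,v_n),\qquad b_n\in K_{t_n}(v_n).$$

Put $\varepsilon_n:=1/(1+\|a_n\|)$. As $\dim Z<\infty$, we may pass to a subsequence with $(\varepsilon_n,\varepsilon_na_n)\to(\varepsilon,c)$, where $\varepsilon+\|c\|=1$. If $\varepsilon=0$, then $\varepsilon_nb_n\to-c$, and Remark 2.1 puts the unit vector $c$ in the intersection (1), which is impossible. Hence $a_n\to a:=c/\varepsilon$ and $b_n\to p-a$. Thus $a\in D^2F(u,v)$ and $p-a\in D^2K(v)$.

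*Inclusion $\supseteq$.* Let $p=a+b$ with $a\in D^2F(u,v)$ and $b\in D^2K(v)$. Choose $t_n\to0^+$ and $(v_n,b_n)\to(v,b)$ with $b_n\in K_{t_n}(v_n)$. Semi-differentiability provides $a_n\to a$ with $a_n\in F_{t_n}(u,v_n)$. By (3), $v_n\in G_{t_n}(u,a_n+b_n)$, so $v\in D^2G(u,p)$.

If $K$ is second-order proto-differentiable, the sequence $(t_n)$ in the last paragraph can be prescribed arbitrarily. The right side of (2) then lies in $D^{b(2)}G(u,p)$, and so $D^2G=D^{b(2)}G$. ∎

**Remark 3.2.** (i) The inclusion $\subseteq$ uses only (1) and $\dim Z<\infty$. The inclusion $\supseteq$ uses only semi-differentiability, and is the inclusion stated in [1, Theorem 3.1].

(ii) Suppose that $F$ is single-valued and second-order semi-differentiable, and that $D^2F$ has nonempty values. Then $a_n=F_{t_n}(u_n,v_n)$ converges by the definition of $D^2_lF$. Both conclusions therefore hold for any $Z$, without (1).

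This is the single-valued case of [1, Theorem 3.1], where the nonemptiness must be added. For instance, take $X=Y=Z=D=\mathbb R$, $F(x,y)=|y|^{3/2}$, $K(y)=-|y|^{3/2}$ and $r=1$, with all other reference data zero. Then $D^2F$ and $D^2_lF$ are empty everywhere, whereas $D^2G(0,0)=\mathbb R$.

We next recover the sum rules [1, Propositions 3.3 and 3.4]. In the following two statements $X=\{0\}$ and $D=Y$, so that $F,K:Y\to2^Z$. The sum $F+K$ is differentiated at $(y,z)$ in the direction $(r,q)$.

**Corollary 3.1.** *If $\dim Z<\infty$ and (1) holds, then*

$$D^2(F+K)(v)\subseteq D^2F(v)+D^2K(v)\qquad\text{for all }v\in Y.$$

*If $F$ is second-order semi-differentiable, the opposite inclusion holds. If all these assumptions hold and $K$ is second-order proto-differentiable, then so is $F+K$.*

**Proof.** Here $G=(F+K)^{-1}$, and exchanging the coordinates of a graph commutes with $D^2$ and $D^{b(2)}$. Apply Theorem 3.1 and Remark 3.2(i). ∎

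Difference quotients also shorten the proof of the remaining sum rule, [1, Proposition 3.5], which is independent of Theorem 3.1. For closed graphs in Banach spaces, this rule is due to Durea and Strugariu [8, Theorem 3.7(ii)]. We use subregularity in the same way as [1, 8]. Put

$$\omega_0:=(y,z-\bar z,y,\bar z),\qquad M:=\{(y_1,z_1,y_2,z_2)\in\operatorname{gr}F\times\operatorname{gr}K\mid y_1=y_2\}.$$

**Proposition 3.1.** *Let $F$ be second-order proto-differentiable. Assume that, for some $\mu>0$, the metric subregularity estimate*

$$d(\omega,M)\le\mu\|y_1-y_2\|\tag{4}$$

*holds for all $\omega=(y_1,z_1,y_2,z_2)\in\operatorname{gr}F\times\operatorname{gr}K$ near $\omega_0$. Then $D^2F(v)+D^2K(v)\subseteq D^2(F+K)(v)$ for all $v\in Y$.*

**Proof.** Let $a\in D^2F(v)$ and $b\in D^2K(v)$. Choosing $t_n\to0^+$ for $b$ and then using proto-differentiability for $a$, we get

$$\theta_n:=(v_n',a_n,v_n,b_n)\to(v,a,v,b),\qquad \theta_n\in\operatorname{gr}F_{t_n}\times\operatorname{gr}K_{t_n}.$$

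The map $\Phi_t(\theta):=\omega_0+t(r,q-\bar q,r,\bar q)+\frac{t^2}{2}\theta$ multiplies distances by $t^2/2$, and

$$\Phi_t^{-1}(M)=\{(\xi,\alpha,\xi,\beta)\mid\alpha\in F_t(\xi),\ \beta\in K_t(\xi)\}.$$

Applying (4) to $\Phi_{t_n}(\theta_n)\to\omega_0$ gives $d\big(\theta_n,\Phi_{t_n}^{-1}(M)\big)\le\mu\|v_n'-v_n\|\to0$. Hence some points $(\xi_n,\alpha_n,\xi_n,\beta_n)\in\Phi_{t_n}^{-1}(M)$ converge to $(v,a,v,b)$. Since $\alpha_n+\beta_n\in(F+K)_{t_n}(\xi_n)$, we have $a+b\in D^2(F+K)(v)$. ∎

Finally, we justify the correction made in Remark 3.1.

**Example 3.1.** Let $Z$ be any infinite-dimensional normed space. By Riesz's lemma, it contains a sequence of unit vectors $(e_k)_{k\ge1}$ with no convergent subsequence. Consequently,

$$k_n\to\infty,\quad\lambda_n>0,\quad\lambda_ne_{k_n}\to c\quad\Longrightarrow\quad c=0,\tag{5}$$

since otherwise $e_{k_n}\to c/\|c\|$. Let $X=Y=D=\mathbb R$, let all reference points and directions be zero, and define

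$$F\equiv\{0\}\cup\{2^{-k}e_k\mid k\ge1\},\qquad \operatorname{gr}K:=\{(0,0)\}\cup\{(4^{-k},-2^{-k}e_k)\mid k\ge1\}.$$

We check the hypotheses.

- A nonzero element of $D^2F(u,v)$ would be a limit of positive multiples of vectors $e_{k_n}$ with $2^{-k_n}\to0$, contrary to (5). Also, $0\in F_t(u,v)$ always. Thus $D^2F=D^2_lF\equiv\{0\}$, and $F$ is second-order semi-differentiable.
- In Definitions 2.1 and 2.2, the argument of $K$ tends to $0$. So (5) shows in the same way that $D^2_{TP}K$ and $D^2K$ have no nonzero values. Since $0$ belongs to both sets intersected in (1), condition (1) holds.
- Every $(v,b)\in\operatorname{gr}K_t$ satisfies $|v|\le\|b\|$, and $(0,0)\in\operatorname{gr}K_t$. Hence $\operatorname{gr}D^2K=\operatorname{gr}D^{b(2)}K=\{(0,0)\}$, and $K$ is second-order proto-differentiable.

At $(u,p)=(0,0)$, the right side of (2) is therefore $\{0\}$. But $4^{-k}\in G(0,0)$ for all $k$, so the choice $t_k^2/2=4^{-k}$ gives $1\in D^2G(0,0)$. Thus (2) fails.

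Moreover, for $t_n^2/2=2\cdot4^{-n}$, all values of $G_{t_n}$ lie in the closed set $\{0\}\cup\{4^j/2\mid j\in\mathbb Z\}$, which omits $1$. Thus $1\notin D^{b(2)}G(0,0)$, and $G$ is not second-order proto-differentiable.

## CONCLUSION

For finite-dimensional $Z$, under semi-differentiability of $F$ and condition (1), the derivative formula of [1] follows from the identity (3) and one extraction of a subsequence. The same argument carries proto-differentiability from $K$ to $G$ and contains the exact sum rule. No assumption on $X$, $Y$ or $D$ is involved, while the assumption on $Z$ cannot be removed.

## REFERENCES

[1] N.L.H. Anh, The second-order contingent derivative of generalized perturbation maps, accepted for publication 28 November 2017.

[2] S.J. Li, C.M. Liao, Second-order differentiability of generalized perturbation maps, *Journal of Global Optimization*, 52, 243–252 (2012).

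[3] G.M. Lee, N.Q. Huy, On proto-differentiability of generalized perturbation maps, *Journal of Mathematical Analysis and Applications*, 324, 1297–1309 (2006).

[4] R.T. Rockafellar, Proto-differentiability of set-valued mappings and its applications in optimization, *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire*, 6, 449–482 (1989).

[5] A.B. Levy, R.T. Rockafellar, Sensitivity analysis of solutions to generalized equations, *Transactions of the American Mathematical Society*, 345, 661–671 (1994).

[6] R.T. Rockafellar, R.J.-B. Wets, *Variational Analysis*, Springer, Berlin (2009).

[7] D.S. Shi, Contingent derivative of the perturbation map in multiobjective optimization, *Journal of Optimization Theory and Applications*, 70, 385–396 (1991).

[8] M. Durea, R. Strugariu, Calculus of tangent sets and derivatives of set valued maps under metric subregularity conditions, arXiv:1107.0203 (2011).
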